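# Predictive Heterogeneity: Growth Laws in the Number of Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive heterogeneity is the largest gain in usable information obtained by dividing a population into $K$ environments. Its dependence on $K$ has been proposed as a way to count latent sub-populations. We determine the order of this dependence. Consider norm-bounded softmax classifiers on smooth bi-Lipschitz features, and any distribution with non-constant labels and a bounded covariate density on the $d$-dimensional ball. The distance from the curve to its limit is of order $K^{-2/d}$, with constants independent of $d$ and of the model size. Every new environment gains at least order $K^{-1-2/d}$, and for binary logistic regression this is the exact order of every increment. The empirical curve obeys the same laws up to $K\asymp N/\log N$. For least squares the distance is of order $K^{-2}$ in every dimension. For unrestricted predictors we give a formula accurate to three bits.

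## 1 Introduction

Large datasets often pool sub-populations with different prediction mechanisms, and a single model may serve some of them poorly. Liu et al. (2023) quantify this through *predictive heterogeneity*: the largest increase in the predictive $\mathcal V$-information of Xu et al. (2020) that a division into environments can produce.

Using the measure requires choosing the number $K$ of environments. Liu et al. suggest looking for the point where its growth slows, which they expect at the true number of sub-populations. In their COVID-19 study they select the $K$ with the largest empirical value. Both procedures depend on the shape of the curve in $K$, of which their theory gives only monotonicity and boundedness. We therefore ask: **how does predictive heterogeneity grow with $K$, and what property of the data governs the growth?**

For classifiers, the answer is the dimension of the covariates. The curve never reaches a plateau. It approaches its limit with the same exponent for pure label noise, for one mechanism, and for a mixture of any number of mechanisms (Theorems 7 and 8).

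Two facts explain this. First, any division can be compressed to $K$ environments at a cost of $O(K^{-2/d})$, however many parameters the models have. Second, an environment containing both its main class and other labels can be profitably split until the main class is concentrated at one point. Thus maximizing heterogeneity quantizes the covariates. We also determine the growth for the other two families considered by Liu et al., unrestricted predictors and least squares.

## 2 Preliminaries on Predictive $\mathcal V$-Information and Heterogeneity

**Notations.** Logarithms are natural, $|\cdot|$ is the Euclidean or Frobenius norm, and $\mathbb B$ is the closed unit ball of $\mathbb R^d$. Constants $c,C>0$ may change from line to line.

A predictive family $\mathcal V$ consists of maps $f$ assigning a label distribution $f[x]$ to each covariate value, and $f[\emptyset]$ to the empty input. Under a law $Q$ of $(X,Y)$, the predictive $\mathcal V$-information is

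$$I(Q)=\sup_{f\in\mathcal V}\mathbb E_Q\log f[X](Y)-\sup_{f\in\mathcal V}\mathbb E_Q\log f[\emptyset](Y).$$

An environment variable $\mathcal E$ with at most $K$ values amounts to a *division* $P=\sum_{k\le K}\alpha_kQ_k$ of the population law into a mixture. Its *value* is $\sum_k\alpha_kI(Q_k)$.

**Definition 1 (Heterogeneity Profile).** Let $J_K(P)$ be the supremum of the values of divisions with at most $K$ parts, and let $J_\infty=\sup_KJ_K$. The profile is the sequence $\mathcal H_K=J_K(P)-I(P)$, with limit $\mathcal H_\infty$.

In the notation of Liu et al., $\mathcal H_K=\mathcal H_{\mathcal V}^{\mathscr E_K}(X\to Y)$ and $\mathcal H_\infty=\mathcal H_{\mathcal V}^{\mathcal C}(X\to Y)$. Refining each part of a division gives

$$J_\infty(P)\ge\sum_k\alpha_kJ_\infty(Q_k).\tag{1}$$

## 3 Growth of the Heterogeneity Profile

### 3.1 Interaction Heterogeneity

When all predictors are allowed, $I(Q)$ is the mutual information, and $\mathcal H_K$ is called the interaction heterogeneity.

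**Theorem 2 (Profile of Unrestricted Predictors).** *Let $X,Y$ take finitely many values, with law $p$, and put*

$$\Psi_K=\mathbb E\min\{\log K,\ -\log p(X|Y),\ -\log p(Y|X)\}.$$

*Then $\Psi_K-3\log2\le\mathcal H_K\le\Psi_K+2\log 2$ for every $K$.*

The proof is in Appendix A. Intuitively, an observation keeps contributing until $K$ exceeds the effective number of alternatives to $X$ given $Y$, or to $Y$ given $X$. The formula is informative for large alphabets.

### 3.2 Predictive Heterogeneity of Classifiers

Let $X\in\mathbb B$, and let $Y$ take $m$ values. The predictions $f[\emptyset]$ range over all positive probability vectors, so that

$$I(Q)=H_Q(Y)+\sup_f\mathbb E_Q\log f[X](Y).$$

**Definition 3 (Smooth and Softmax Families).** A family is *$L$-smooth* if it contains all constant predictors with positive probabilities, and every $x\mapsto\log f[x](y)$ has a gradient that is bounded by $L$ and $L$-Lipschitz.

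A *softmax family* consists of the predictors

$$f[x]=\operatorname{softmax}(W\phi(x)+b),\qquad |W|\le R,\quad b\in\mathbb R^m,\quad\phi\in\Phi.$$

Here $R>0$, and $\Phi$ is any nonempty set of maps $\phi:\mathbb B\to\mathbb R^D$ such that $|\phi|\le1$, the Jacobian is bounded by $\Lambda$ and $\Lambda$-Lipschitz in operator norm, and $|\phi(x)-\phi(x')|\ge|x-x'|/\Lambda$.

Differentiation shows that a softmax family is $L$-smooth with $L$ depending only on $R$ and $\Lambda$. Taking $\Phi=\{\mathrm{id}\}$ gives logistic regression. Other singletons give linear probes, and larger sets allow trained features, such as smooth residual networks with contractive branches. All these families have $I\ge0$.

**Theorem 4 (Compression of Environments).** *For every $L$-smooth family, every law $P$ and every $K$,*

$$\mathcal H_\infty-\mathcal H_K\le1690\,L\,(m/K)^{2/d}.$$

The proof is in Appendix B. The bound involves no measure of model complexity. Although an environment must combine regions from $m$ classes, the exponent is $2/d$ for every $m$.

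For the converse, let $\epsilon(Q)=1-\max_yQ(Y=y)$. Let $s_j(Q)=\mathbb E|X-X'|^j$, where $X,X'$ are independent draws from $Q$ conditioned on a most frequent label.

**Proposition 5 (Gain from Splitting).** *For a softmax family there is $c=c(m,R,\Lambda)>0$ such that every law $Q$ satisfies*

1. $I(Q)\le4R\,\epsilon(Q)$;
2. $J_\infty(Q)-I(Q)\ge c\,\epsilon(Q)\,s_2(Q)$;
3. $J_2(Q)-I(Q)\ge (c/D)\,\epsilon(Q)\,s_1(Q)^2$.

The proof is in Appendix C. Combining part 2 with (1) and Theorem 4, an optimal division into $K$ parts satisfies

$$\sum_k\alpha_k\,\epsilon(Q_k)\,s_2(Q_k)=O(K^{-2/d}).$$

Intuitively, the informative environments shrink around their main classes as $K$-means cells do.

**Definition 6 (Spread Distributions).** $P$ is *$(\kappa,\tau)$-spread* if $P(|X-x|\le r)\le\max\{(\kappa r)^d,\tau\}$ for all $x$ and $r$.

If the density of $X$ is at most $M$ times the uniform density on $\mathbb B$, then $P$ is $(M^{1/d},0)$-spread. Positive $\tau$ accommodates finite samples.

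**Theorem 7 (Growth Law).** *Consider a softmax family and a $(\kappa,\tau)$-spread law with $\epsilon(P)\ge\epsilon_0>0$. There are $c,C>0$ depending only on $m,R,\Lambda,\kappa,\epsilon_0$, and $c'>0$ depending also on $D$, such that*

$$cK^{-2/d}\le\mathcal H_\infty-\mathcal H_K\le CK^{-2/d}\qquad\text{whenever }K\tau\le c,\tag{2}$$

$$\mathcal H_{K+1}-\mathcal H_K\ge c'K^{-1-2/d}\qquad\text{whenever }K\tau\le c'.\tag{3}$$

The proof is in Appendix D. Beyond $\epsilon_0$, nothing is assumed about $P(Y|X)$. For $\tau=0$ the profile increases strictly at every $K$, and coming within $\delta$ of the limit takes at least $(c/\delta)^{d/2}$ environments.

By (2) and Markov's inequality, the order in (3) is attained for most $K$ in each range $[n,2n]$. For binary logistic regression there are no exceptions.

**Theorem 8 (Exact Order of Every Increment).** *Let $m=2$ and $\Phi=\{\mathrm{id}\}$. For every law $P$ and every $K$,*

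$$\mathcal H_{K+1}-\mathcal H_K\le C(R)\,K^{-1-2/d}.$$

*Hence, under Theorem 7 with $\tau=0$, we have $\mathcal H_{K+1}-\mathcal H_K\asymp K^{-1-2/d}$ for all $K\ge1$.*

The proof is in Appendix E. In particular, the ratio of consecutive increments is bounded above and below, uniformly over $K$ and over the latent structure of $P$.

### 3.3 The Linear Regression Case

Now let $f[x]=\mathcal N(\theta\cdot x+b,1)$ and $f[\emptyset]=\mathcal N(b,1)$, with unconstrained parameters.

**Theorem 9 (Profile of Least Squares).** *If $(X,Y)$ has a Lebesgue density with bounded support in $\mathbb R^{d+1}$, there are $c,C>0$ depending on $P$ such that, for all $K$,*

$$cK^{-2}\le\mathcal H_\infty-\mathcal H_K\le CK^{-2}.$$

The proof is in Appendix F. Intuitively, a regression environment only needs to be thin in one direction, so the dimension leaves the exponent.

### 3.4 Guarantees for the Empirical Profile

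The empirical predictive heterogeneity of Liu et al. is $\mathcal H_K$ evaluated at the empirical law.

**Corollary 10 (Finite Samples).** *Consider a softmax family and $N$ independent observations from a $(\kappa,0)$-spread law with $\epsilon(P)\ge\epsilon_0>0$. Let $\delta\in(0,1)$. With probability at least $1-\delta-me^{-N\epsilon_0^2/2}$, the empirical profile satisfies (2) and (3) simultaneously for all $K\le c'N/\log(2N/\delta)$. The constants have the same dependencies as in Theorem 7.*

The proof is in Appendix G. Theorem 8 applies to every empirical law directly.

## 4 Related Work

For unrestricted predictors, $\mathcal H_\infty$ is the *maximal interaction information* of Li and El Gamal (2018). They bound it above by $\min\{H(X|Y),H(Y|X)\}$. For independent $X,Y$ they bound it below by $\mathbb E[-\log\max\{p(X),p(Y)\}]$ minus one bit. Theorem 2 shows that the conditional version of this expression is correct, up to a constant, for every joint law, and extends it to every $K$.

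Optimizing over divisions is a concavification problem, as in Bayesian persuasion (Kamenica and Gentzkow, 2011). Aybas and Turkel (2019) use merging to show that an additional message adds an $O(1/K)$ fraction of the value, which is tight in general. Theorem 8 gains a further factor $K^{-2/d}$ for logistic regression, and (3) shows that this is best possible.

The closest approximation results concern low-rank optimal transport. For Lipschitz costs, Scetbon and Cuturi (2022) obtain error $K^{-1/(2d)}$ at rank $K$, or $K^{-1/d}$ when a Monge map exists. Theorem 4 treats any number of classes and needs no transport map.

The exponents $2/d$ and $1+2/d$ are those of classical quantization (Graf and Luschgy, 2000; Graf et al., 2012). There, points choose their cells freely. Here, the label entropy couples the choices across classes, and the models may have arbitrarily many parameters.

Our compression argument combines Minty's (1962) parametrization, used for transport plans by McCann et al. (2012), with Carathéodory reduction as used in cubature (Litterer and Lyons, 2012). The bisection in Appendix F is that of Payne and Weinberger (1960). Lin et al. (2022) show that invariant features cannot in general be identified without environment information, and Schubert (2023) criticizes the elbow rule for $K$-means. Neither studies the heterogeneity profile.

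## 5 Discussion on the Choice of $K$

Under Corollary 10, maximizing the empirical heterogeneity over candidates in the stated range always selects the largest candidate. An exact plateau reported by an algorithm in this setting means that it has missed the global optimum.

Our constants are not sharp, so a visible bend at small $K$ is not excluded. The lower bounds also say little about covariates with large atoms.

The norm bound cannot be removed. If $X$ is uniform on $\mathbb B$ and $Y$ is an independent fair bit, dividing according to whether $Y=\mathbf 1\{X_1>0\}$ gives two balanced, separable environments. Unconstrained logistic regression then has $J_2=J_\infty=\log2$.

We leave open whether $K^{2/d}(\mathcal H_\infty-\mathcal H_K)$ converges, and whether Theorem 8 holds for all softmax families.

## 6 Conclusion

We have determined the order of growth of predictive heterogeneity for three predictive families. For norm-bounded softmax classifiers, its exponent measures the dimension of the covariates and is the same for every number of latent sub-populations.

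## Appendix A. Proof of Theorem 2

Put $a(x,y)=\max\{1/K,p(x|y),p(y|x)\}$, so that $\Psi_K=-\mathbb E\log a$. The gain of an environment variable is

$$\mathbb E\log r=H(\mathcal E|X)+H(\mathcal E|Y)-H(\mathcal E)-H(\mathcal E|X,Y),\qquad r=\frac{p(e|x,y)p(e)}{p(e|x)p(e|y)}.$$

*Upper bound.* The variables

$$A=\frac{p(e)}{p(e|y)},\qquad B=\frac{p(e)}{p(e|x)},\qquad G=\frac1{Kp(e|x)}$$

have means at most one. We have $r\,p(y|x)=p(y|x,e)A\le A$, and likewise $r\,p(x|y)\le B$. Also $r/K\le AG$. Thus $ra\le(A+B)(1+G)$, and Jensen's inequality gives $\mathbb E\log(ra)\le2\log2$.

*Lower bound.* For each $(x,y)$, independently choose a uniformly random subset of $[K]$ of size $\lceil Ka(x,y)\rceil\le2Ka(x,y)$. Given $(X,Y)$, let $\mathcal E$ be uniform on that subset. Then $H(\mathcal E|X,Y)\le\log K-\Psi_K+\log2$.

Averaging over the subsets,

$$\mathbb E\Big[K\sum_ep(e|x)^2\Big]\le1+\sum_y\frac{p(y|x)^2}{a(x,y)}\le2.$$

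Since $H(\mathcal E|X=x)\ge-\log\sum_ep(e|x)^2$, the average of $H(\mathcal E|X)$ is at least $\log K-\log2$. The same holds for $H(\mathcal E|Y)$. As $H(\mathcal E)\le\log K$, some choice of subsets gains at least $\Psi_K-3\log2$. ∎

## Appendix B. Proof of Theorem 4

Put $h=13((d+1)m/K)^{1/d}\le26(m/K)^{1/d}$. It suffices to show $J_\infty-J_K\le\frac52Lh^2$. Comparing $f[x]$ with $f[0]$ gives $I\le L$, so we may assume $h\le1$.

Fix any finite environment variable $\mathcal E$ and models $f_k$. Write $\ell_k(x,y)=\log f_k[x](y)$ and

$$F=\mathbb E\,\ell_{\mathcal E}(X,Y)+H(Y|\mathcal E).$$

The value of $\mathcal E$ is the supremum of $F$ over the models. We construct a variable with at most $K$ values that loses at most $\frac52Lh^2$ in $F$.

**Step 1: rearrangement.** Keep the laws of $(X,Y)$ and $(Y,\mathcal E)$ fixed. Within each class, couple $X$ and $\mathcal E$ to maximize $\mathbb E\ell_{\mathcal E}$. This does not decrease $F$.

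Optimal couplings for continuous costs on compact spaces have cyclically monotone support (Villani, 2009, Theorem 5.10). So, suppressing $y$, two support points $(x,k)$ and $(x',k')$ of one class satisfy

$$\ell_k(x)+\ell_{k'}(x')\ge\ell_k(x')+\ell_{k'}(x).$$

Taylor's inequality then gives

$$\langle\nabla\ell_k(x)-\nabla\ell_{k'}(x'),x-x'\rangle\ge-L|x-x'|^2.$$

Set $v=x+\nabla\ell_k(x)/L$ and $z=x+v$. Then $|z|\le3$ and $\langle v-v',x-x'\rangle\ge0$, so

$$|z-z'|^2\ge|x-x'|^2+|v-v'|^2.$$

Partition the ball of radius $3$ into at most $(13/h)^d$ cells of diameter at most $h$. Let $T$ record the label and the cell containing $z$. Support points with the same $T$ have covariates within $h$ and gradients within $2Lh$.

**Step 2: reduction.** Consider weights $w_k\ge0$ satisfying, for all $t$,

$$\mathbb E[w_{\mathcal E}\mathbf 1_{T=t}(1,X)]=\mathbb E[\mathbf 1_{T=t}(1,X)].$$

They form a polytope containing $w\equiv1$, defined by at most $(d+1)m(13/h)^d=K$ equations.

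Reweighting the joint law by $w_{\mathcal E}$ leaves the conditional laws given $\mathcal E$ unchanged, so $F$ is linear in $w$. A maximizing vertex has at most $K$ nonzero coordinates. Call the resulting law $P'$. It has at most $K$ environments and no smaller $F$. It preserves the law of $T$ and the means $\mathbb E[X|T]$.

**Step 3: restoring the population.** Given $T$, draw $(X,Y)$ from the law of Step 1, and independently draw $(X',Y',\mathcal E')$ from $P'$. Then $(X,Y)\sim P$ and $Y=Y'$, so $H(Y|\mathcal E')$ equals its value under $P'$.

Let $g_t$ be the gradient at any support point with $T=t$. By Step 1,

$$\ell_{\mathcal E'}(X,Y)-\ell_{\mathcal E'}(X',Y)\ge\langle g_T,X-X'\rangle-2Lh^2-\tfrac12Lh^2.$$

The inner product has mean zero by Step 2. Hence $\mathcal E'$ loses at most $\frac52Lh^2$. ∎

## Appendix C. Proof of Proposition 5

Constants depend only on $m,R,\Lambda$. Let $\pi$ be the label law, $y$ a most frequent label, and $\epsilon=1-\pi_y$. The case $\epsilon=0$ is trivial. Absent labels can be deleted by sending their intercepts to $-\infty$, so assume all $\pi_j>0$.

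**Part 1.** The log-likelihood is concave in $(W,b)$. Its tangent at $(0,\log\pi)$ shows that every law $Q'$ with label law $\pi$ satisfies

$$H(\pi)+\mathbb E_{Q'}\log f[X](Y)\le\mathbb E_{Q'}\langle e_Y-\pi,W\phi(X)\rangle.\tag{4}$$

The right side is at most $2R\sum_j\pi_j(1-\pi_j)\le4R\epsilon$.

**Perturbing the model.** For parts 2 and 3, fix $\phi$ and let $\omega=(W,b)$ maximize the likelihood under $Q$. We prove the bounds with $I(Q)$ replaced by the information of this model. Taking the supremum over $\phi$ then gives the claims.

Write $q(x)=f_\omega[x]$. Stationarity in $b$ gives $\mathbb E_Qq(X)=\pi$. Since $q_j(x)/q_j(x')\le e^{4R}$,

$$q_j(x)\asymp\pi_j,\qquad1-q_y(x)\asymp\epsilon\qquad\text{uniformly on }\mathbb B.\tag{5}$$

The score is $S(x,j)=(e_j-q(x))\otimes(\phi(x),1)$. If $|W|\le R/2$, let $\Pi$ be the identity on parameter space. Otherwise let it be the orthogonal projection that removes the direction $(W,0)$.

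Take $v=(U,\beta)$ in the range of $\Pi$ with $|v|\le\min\{1,R/2\}$. Define $\omega_v=\omega+v$ in the first case. In the second, also rescale $W+U$ to norm $|W|$. Then $\omega_v$ is feasible and $|\omega_v-\omega-v|\le|v|^2/R$.

Let $Q'$ have label law $\pi$, and put $F_{Q'}(\omega)=\mathbb E_{Q'}\log f_\omega[X](Y)$. By (5), $|\mathbb E_{Q'}S|\le C\epsilon$.

The second derivative of the log-likelihood in a logit direction $\xi$ is $-\operatorname{Var}_q(\xi)\ge-2(1-q_y)|\xi|^2$. The estimates (5) persist on the segment from $\omega$ to $\omega_v$, because the logits change by a bounded amount. Therefore

$$F_{Q'}(\omega_v)\ge F_{Q'}(\omega)+\langle\mathbb E_{Q'}S,v\rangle-C\epsilon|v|^2.$$

Choosing $v=\Pi\mathbb E_{Q'}S/(C'\epsilon)$ with $C'$ large yields

$$F_{Q'}(\omega_v)\ge F_{Q'}(\omega)+\frac c\epsilon|\Pi\mathbb E_{Q'}S|^2.\tag{6}$$

Taking $Q'=Q$ shows that $\Pi\mathbb E_QS=0$.

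**Splitting the main class.** Let $u(x)=\Pi S(x,y)$, and let $A$ be a finite-valued function of $X$. Define $Q_a$ by replacing the class-$y$ conditional law of $Q$ with its conditioning on $A=a$. Keep $\pi$ and the other class conditionals unchanged.

The laws $Q_a$, with weights $Q(A=a|Y=y)$, form a division of $Q$. Writing $\mathbb E_y$ for expectation within class $y$,

$$\Pi\mathbb E_{Q_a}S=\pi_y\big(\mathbb E_y[u|A=a]-\mathbb E_yu\big).$$

By (6) and $\pi_y\ge1/m$, this division gains at least

$$\frac c\epsilon\,\mathbb E_y\big|\mathbb E_y[u|A]-\mathbb E_yu\big|^2.\tag{7}$$

**The projected score separates points.** We claim that

$$|u(x)-u(x')|\ge c\epsilon|x-x'|.\tag{8}$$

Denote the left side by $\delta$, and put $r=e_y-q(x)$ and $\Delta=\phi(x)-\phi(x')$.

The intercept block gives $|q(x)-q(x')|\le\delta$. The weight block of the score difference is $r\otimes\Delta+(q(x')-q(x))\otimes\phi(x')$. Hence $|\Pi(r\otimes\Delta,0)|\le2\delta$.

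When $|W|>R/2$, the removed component of $r\otimes\Delta$ has norm $|\langle r,W\Delta\rangle|/|W|$. The coordinates of $r$ sum to zero, and $|r_j|\le C\pi_j$ for all $j$. So (5) gives

$$|\langle r,W\Delta\rangle|=\Big|\sum_jr_j\log\frac{q_j(x)}{q_j(x')}\Big|\le C\sum_j|q_j(x)-q_j(x')|\le C\delta.$$

In both cases $|r||\Delta|\le C\delta$. Since $|r|\ge1-q_y(x)\ge c\epsilon$, (8) follows.

**Part 2.** Take partitions $A$ with mesh tending to zero. Since $u$ is continuous, (7) tends to $\frac c{2\epsilon}\mathbb E_y|u(X)-u(X')|^2$. Apply (8).

**Part 3.** Averaging over unit vectors in dimension $m(D+1)$ and using (8), we find a unit $v$ with

$$\mathbb E_y|\langle v,u(X)-u(X')\rangle|\ge cD^{-1/2}\epsilon s_1(Q).$$

Let $Z=\langle v,u(X)-\mathbb E_yu\rangle$ and $A=\mathbf 1\{Z>0\}$. Then $\mathbb E_y|Z|$ is at least half of the left side, and (7) is at least $(c/\epsilon)(\mathbb E_y|Z|)^2$. ∎

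## Appendix D. Proof of Theorem 7

The upper bound in (2) is Theorem 4.

For the lower bounds, consider a part $(\alpha,Q)$ of a division with $\alpha\ge2m\tau$. Its main class is a submeasure of $P$ of mass at least $\alpha/m$. A ball of radius $\kappa^{-1}(\alpha/2m)^{1/d}$ contains at most half of this mass. Hence

$$s_2(Q)^{1/2}\ge s_1(Q)\ge\frac{\alpha^{1/d}}{4m\kappa}.\tag{9}$$

Applying Proposition 5 to $P$ itself gives $J_\infty\ge2c_0$ and $J_2-J_1\ge c'$, where $c_0>0$ does not depend on $d$ or $D$.

*Proof of (2).* Consider a division with at most $K$ parts, and write $\epsilon_k=\epsilon(Q_k)$. If its value is at most $c_0$, it falls short of $J_\infty$ by at least $c_0$.

Otherwise, Proposition 5(1) gives $\sum_k\alpha_k\epsilon_k\ge2c_1$, with $c_1=c_0/(8R)$. Parts with $\alpha_k<c_1/K$ contribute at most $c_1$ to this sum. If $K\tau\le c_1/(2m)$, all other parts have $s_2(Q_k)\ge cK^{-2/d}$ by (9). By (1) and Proposition 5(2), the shortfall is at least

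$$c\sum_k\alpha_k\epsilon_ks_2(Q_k)\ge cK^{-2/d}.$$

*Proof of (3).* The case $K=1$ was shown above. For $K\ge2$ we have $J_K\ge J_2\ge c'$. By Proposition 5(1), every division with value sufficiently close to $J_K$ has a part with $\alpha_k\epsilon_k\ge c'/K$, after decreasing $c'$.

For sufficiently small $K\tau$, (9) applies to this part. By Proposition 5(3), splitting it in two gains at least

$$(c/D)\,\alpha_k\epsilon_ks_1(Q_k)^2\ge c'K^{-1-2/d}.$$

Let the value of the original division tend to $J_K$. ∎

## Appendix E. Proof of Theorem 8

Write the models as $q(x)=f[x](1)=\sigma(\theta\cdot x+b)$, where $\sigma$ is the logistic function and $|\theta|\le\rho=\sqrt2R$. Constants depend only on $R$. Put $g(Q)=J_\infty(Q)-I(Q)$.

**Lemma 11 (Interior Optima).** *If an optimal model for $Q$ has $|\theta|<\rho$, then $I(Q)\le Cg(Q)$.*

*Proof.* Let $0$ be a most frequent label, so $\pi_1=\epsilon$. Put $\mu=\mathbb E_0X$ and $a(x)=\theta\cdot(x-\mu)$. By (4),

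$$I(Q)\le\pi_0\pi_1\mathbb E_1a\le\epsilon\,\mathbb E_1a_+.$$

Split class $1$ by the sign of $a$, keeping the label law and the class-$0$ conditional in both parts. By (4), the old model contributes at most $-\pi_0\pi_1\mathbb E_1a_-$ on the negative part, whereas $I\ge0$. Thus $\epsilon\,\mathbb E_1a_-\le2g(Q)$.

Stationarity in $(\theta,b)$ gives

$$\epsilon\,\mathbb E_1[(1-q)a]=\pi_0\mathbb E_0[(q-q(\mu))a]\le C\epsilon\,\mathbb E_0|X-\mu|^2\le Cg(Q).$$

Here we used $|\nabla q|\le C\epsilon$ and Proposition 5(2). Since $1-q\ge c$ by (5), it follows that $\epsilon\,\mathbb E_1a_+\le Cg(Q)$. ∎

Let $n=K+1$ and $h=n^{-1/d}$. Take a division with value within $h^2/n$ of $J_n$. We may assume it has $n$ parts. It suffices to merge two of them at a cost of at most $Ch^2/n$.

Merging the two lightest parts costs at most $(2\log2)/n$. We may therefore assume that $h$ is smaller than any chosen absolute constant.

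By (1) and Theorem 4, $\sum_k\alpha_kg(Q_k)\le Ch^2$. By Markov's inequality, at least $n/2$ parts satisfy both

$$\alpha_k\le4/n,\qquad\alpha_kg(Q_k)\le Ch^2/n.$$

Consider only these parts. Call one *idle* if $\alpha_kI(Q_k)\le C_1h^2/n$. Two idle parts can be merged at the required cost, because $I\ge0$. Otherwise at least $n/4$ parts are not idle.

For large $C_1$, Lemma 11 and Proposition 5(1) show that each non-idle part has $|\theta_k|=\rho$ and $\epsilon_k\ge h^2$. Stationarity in $b$ gives $\epsilon_k\le e^{\rho-|b_k|}$, so $t_k:=e^{-|b_k|/2}\ge ch$.

The points $(\theta_k/\rho,\operatorname{sign}b_k,t_k)$ lie in $S^{d-1}\times\{\pm1\}\times[0,1]$. For $\eta\le1$, this space is covered by $(C_2/\eta)^d$ sets of diameter at most $\eta$, with $C_2$ absolute. Take $\eta=5C_2h$. Then two parts, say $1$ and $2$, have intercepts of the same sign and satisfy

$$|\theta_1-\theta_2|\le Ch,\qquad|t_1-t_2|\le Ch.$$

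Since $t_1,t_2\ge ch$, they are comparable. Consequently $\max(t_1,t_2)\,|b_1-b_2|\le Ch$.

Merge these parts and use model $\omega_1=(\theta_1,b_1)$ on both. By concavity of entropy, the cost is at most $\alpha_2[F_{Q_2}(\omega_2)-F_{Q_2}(\omega_1)]$.

At $\omega_2$, the gradient of $F_{Q_2}$ is $(\lambda\theta_2,0)$ with $0\le\lambda\le1/\rho$. Both slopes have norm $\rho$, so the first-order loss is

$$\lambda\,\theta_2\cdot(\theta_2-\theta_1)=\tfrac\lambda2|\theta_1-\theta_2|^2\le Ch^2.$$

Along the segment between the models, $\sigma'\le e^\rho\max(t_1,t_2)^2$. The second-order loss is therefore at most

$$C\max(t_1,t_2)^2\big(|\theta_1-\theta_2|+|b_1-b_2|\big)^2\le Ch^2.$$

Since $\alpha_2\le4/n$, the theorem follows. ∎

## Appendix F. Proof of Theorem 9

Assume $\mathbb EY=0$. Let $M_k$ be the least mean squared error of an affine predictor under $Q_k$. Then

$$\operatorname{Var}Y-2\sum_k\alpha_kI(Q_k)=\operatorname{Var}\mathbb E[Y|\mathcal E]+\sum_k\alpha_kM_k.\tag{10}$$

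We show that the infimum of the right side has order $K^{-2}$. This also identifies $J_\infty=\frac12\operatorname{Var}Y$, and so proves the theorem.

*Lower bound.* For $K$ affine functions $f_k$, the set $\{\min_k|y-f_k(x)|\le t\}$ meets the support in volume at most $CKt$. By absolute continuity, its probability is at most $1/2$ when $t=c/K$. Thus $\sum_k\alpha_kM_k\ge t^2/2$.

*Upper bound.* We use only the first covariate. Let $\mu_+,\mu_-$ be the $X_1$-marginals of $Y_+\,dP$ and $Y_-\,dP$, normalized to mass one. Cut the line into six consecutive intervals $I_i$, each of $(\mu_++\mu_-)$-mass $1/3$.

The vectors $(\mu_+(I_i))$ and $(\mu_-(I_j))$ have a coupling $\gamma$ supported on $|i-j|\ge2$. Indeed, if $A,B$ are nonempty and all pairs in $A\times B$ are forbidden, then $A\cup B$ lies within three consecutive indices. The $\mu_+$-mass of $A$ and the $\mu_-$-mass of $B$ therefore sum to at most one, which is Hall's condition.

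With $0/0=0$, define

$$P_{ij}=\frac{\gamma_{ij}}{\mu_+(I_i)}P|_{\{X_1\in I_i,\,Y>0\}}+\frac{\gamma_{ij}}{\mu_-(I_j)}P|_{\{X_1\in I_j,\,Y<0\}}.$$

These measures sum to $P$, and each satisfies $\int y\,dP_{ij}=0$. In each, the positive and negative labels are horizontally separated by at least $\eta>0$, the least length of an inner interval.

Fix $P_{ij}$ and a rectangle of area $A_0$ containing the support of $(X_1,Y)$. Any convex body on which $y$ integrates to zero can be cut into two convex halves of equal area with the same property. To see this, rotate an oriented area-bisecting line. The integral on its positive side varies continuously and changes sign after a half turn.

Repeating $n$ times gives $2^n$ convex pieces of area $A_02^{-n}$. A piece of positive mass contains labels of both signs, so its horizontal width is at least $\eta$. By the area formula for a triangle, every point of it lies within vertical distance $2A_02^{-n}/\eta$ of the line through its leftmost and rightmost points.

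Using these pieces as environments, we have at most $36\cdot2^n$ parts. Each has label mean zero and $M_k\le C4^{-n}$. Thus (10) is at most $CK^{-2}$ for $K\ge36$. Enlarging $C$ covers smaller $K$. ∎

## Appendix G. Proof of Corollary 10

Put $r_j=\kappa^{-1}(j/(e^2N))^{1/d}$ and $j_0=\lceil\log(2N/\delta)\rceil$. The probability that at least $j$ other observations lie within $r_j$ of the $i$-th is at most

$$\binom Nj\Big(\frac j{e^2N}\Big)^j\le e^{-j}.$$

With probability at least $1-\delta$, this occurs for no $i$ and no $j\ge j_0$. On that event, a ball of radius $r$ containing $n>j_0$ observations must have $2r>r_{n-1}$. Hence $n/N\le2e^2(2\kappa r)^d\le(30\kappa r)^d$, so the empirical law is $(30\kappa,j_0/N)$-spread.

By Hoeffding's inequality, its value of $\epsilon$ is at least $\epsilon_0/2$, except with probability $me^{-N\epsilon_0^2/2}$. Apply Theorem 7. ∎

## References

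- Y. C. Aybas and E. Turkel. Persuasion with coarse communication. arXiv:1910.13547, 2019, revised 2026.
- S. Graf and H. Luschgy. *Foundations of Quantization for Probability Distributions*. Springer, 2000.
- S. Graf, H. Luschgy and G. Pagès. The local quantization behavior of absolutely continuous probabilities. *Annals of Probability*, 2012.
- E. Kamenica and M. Gentzkow. Bayesian persuasion. *American Economic Review*, 2011.
- C. T. Li and A. El Gamal. Extended Gray–Wyner system with complementary causal side information. *IEEE Transactions on Information Theory*, 2018.
- Y. Lin, S. Zhu, L. Tan and P. Cui. ZIN: When and how to learn invariance without environment partition? *NeurIPS*, 2022.
- C. Litterer and T. Lyons. High order recombination and an application to cubature on Wiener space. *Annals of Applied Probability*, 2012.
- J. Liu, J. Wu, B. Li and P. Cui. Predictive heterogeneity: Measures and applications. arXiv:2304.00305, 2023.
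- R. J. McCann, B. Pass and M. Warren. Rectifiability of optimal transportation plans. *Canadian Journal of Mathematics*, 2012.
- G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 1962.
- L. E. Payne and H. F. Weinberger. An optimal Poincaré inequality for convex domains. *Archive for Rational Mechanics and Analysis*, 1960.
- M. Scetbon and M. Cuturi. Low-rank optimal transport: Approximation, statistics and debiasing. *NeurIPS*, 2022.
- E. Schubert. Stop using the elbow criterion for k-means and how to choose the number of clusters instead. arXiv:2212.12189, 2023.
- C. Villani. *Optimal Transport: Old and New*. Springer, 2009.
- Y. Xu, S. Zhao, J. Song, R. Stewart and S. Ermon. A theory of usable information under computational constraints. *ICLR*, 2020.
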